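# On the Computational Power of Neuromata Shaped as Very Shallow Trees

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Polynomial-size families of neuromata are known to recognize PSPACE/*poly*. It is shown that this remains true when the graph of every neuromaton, with directions and loops ignored, is a tree of height $\log^* n+O(1)$. The number of neurons stays linear in the input length, space and advice of the simulated machine, and only the weights $-1,1,2$ are used. The height is optimal up to an additive constant: the majority language requires height $\log^* n-7$, whatever the size and the weights. If five neurons may be connected freely and the others must form a forest, then the optimal height for *every* regular language is $\log^* m\pm O(1)$, where $m$ is the number of states of its minimal automaton.

**Keywords:**
Neuromata, trees, treedepth, Turing machines with advice, iterated logarithm

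## 1 Introduction

Neuromata, introduced by Šíma and Wiedermann [8], are recurrent nets of binary threshold neurons that receive one input bit per step through a single neuron. Wiedermann [9] proved that their non-uniform families of polynomial size recognize exactly PSPACE/*poly*. He simulates a Turing machine with space $p(n)$ and advice length $d(n)$ by a linear array of $O(n+p(n)+d(n))$ modules, each a small net of neurons.

How simple the topology of a net can be has been studied mainly through the reachability problem. Barrett et al. [1] showed it to be PSPACE-complete for nets of bounded treewidth and degree. The closest work known to us is by Eiben, Ganian, Hamm and Korchemna [2], who allow arbitrary Boolean functions at the nodes. They proved PSPACE-completeness for treewidth 2 and in-degree 3. They also showed that the period of a net is bounded by a function of its treedepth, which makes reachability fixed-parameter tractable. These results do not cover hardness on trees, and they do not locate the depth at which the full power appears.

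We will settle both matters for threshold neurons. Wiedermann's array can be replaced, with no asymptotic increase in size, by a tree of height $\log^* n+O(1)$. No tree of height below $\log^* n-7$ will do. On arbitrary graphs, treedepth $(1-o(1))\log^* n$ is still necessary. Our trees use loops, two-way edges and unbounded fan-in, and the constants in the upper bounds are very large.

The sequential input convention matters in both directions. Since there is only one input neuron, equal subtrees of a common parent behave equally forever, and this gives the lower bound. For the upper bound the convention is an obstacle. The whole input must pass at full speed through one neuron, and the subtrees that store it can later communicate only through that same neuron.

Section 2 fixes the model and the notation. Section 3 gives the construction, the lower bound, and their consequences for regular languages and for reachability. Section 4 lists what remains open.

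## 2 Preliminaries

A *net* is a finite set of neurons with weighted directed edges, thresholds and initial states. Loops are allowed. We write $v(t)\in\{0,1\}$ for the state of neuron $v$ at time $t=0,1,\ldots$, and
$$v(t+1)=1\iff \sum_u w_{u,v}\,u(t)\ge\theta_v .$$
A *neuromaton* also has an output neuron, and an input neuron $\iota$ and a terminal neuron $\tau$ that have no incoming edges. On input $x_1\ldots x_n$, with $n\ge1$, we have $\iota(t)=x_t$ for $1\le t\le n$ and $\iota(t)=0$ otherwise, while $\tau(t)=1$ iff $t\ge n$. The input is accepted iff the output neuron is active at some time $t\ge n$. The empty word is disregarded.

The *size* of a net is its number of neurons. As in [9], the $n$-th member of a *family* of neuromata is responsible for the words of length $n$, and POLY-NA is the class recognized by families of polynomial size.

**Definition 2.1** *The graph of a net is obtained by forgetting directions and loops and merging parallel edges. A tree neuromaton is one whose graph, including $\iota$ and $\tau$, has no cycle. Its height is at most $h$ if its components can be rooted so that every neuron is within distance $h$ of a root. A net is plain if its weights lie in $\{-1,1,2\}$ and its thresholds in $\{0,1\}$.*

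Loops cannot be avoided in tree neuromata. Without them the net is bipartite, so the output at any given time depends only on input positions of one parity. Then $11$ cannot be separated from $\{01,10\}$.

The lower bound will hold for a wider class of topologies.

**Definition 2.2** *A neuromaton is $(h,k)$-shallow if there are a set $X\supseteq\{\iota,\tau\}$ of at most $k$ neurons and a rooted forest of height at most $h$ on the remaining neurons, such that every edge between two distinct neurons outside $X$ joins a neuron with one of its $k$ nearest ancestors.*

A tree neuromaton of height $h$ is $(h,2)$-shallow. A graph has *treedepth* at most $d$ if its vertices can be arranged in a rooted forest with $d$ levels so that every edge joins a vertex with an ancestor. Thus a neuromaton of treedepth $d\ge2$ is $(d,d)$-shallow.

Logarithms are binary, and $\log^*x$ is the number of applications of $\log$ needed to bring $x$ to at most 1. Put $\ell(x)=\log^*(x^{1/4})\le\log^*x$ and $c_0=2^{512}$. Then
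$$x\ge c_0,\quad 1\le y\le2\log^3x\quad\Longrightarrow\quad \ell(y)\le\ell(x)-1, \tag{1}$$
because these assumptions give $y^{1/4}\le\frac14\log x$.

We will use two classical facts. There are at most $2^{r^2}$ threshold functions of $r\ge2$ Boolean variables [5], and $\mathrm{lcm}(1,\ldots,K)\ge2^K$ for $K\ge7$ [6].

## 3 The power of shallow trees of neurons

**Theorem 3.1** *For any language $L$, these conditions are equivalent:*

- *$L\in$ PSPACE/poly;*
- *$L$ is recognized by a polynomial-size family of plain tree neuromata of height $\log^*n+O(1)$.*

*More precisely, a Turing machine with polynomially bounded space $p(n)$ and advice length $d(n)$ is simulated by plain tree neuromata of size $O(n+p(n)+d(n))$. For large $n$ their height is at most $\log^*n+c$, where $c$ is an absolute constant.*

The proof needs four lemmas. The first two let us work with trees of finite automata instead of trees of neurons. The other two build a clock and a memory from such automata.

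A *$(Q,r)$-pulse tree* is a plain net without inputs whose graph is a rooted tree and whose root is active exactly at the times $t\equiv r\pmod Q$.

A *scheduled OR neuron* of period $Q$ has a set of *enabled* residues modulo $Q$, also called phases. At time $t+1$ it equals the OR of its in-neighbors at time $t$ if the phase of $t$ is enabled, and it is passive otherwise. Scheduled NOR neurons are defined in the same way.

Pulse trees turn a scheduled neuron with $k\ge1$ in-neighbors into an ordinary one. For OR use weights 1 and threshold 1, and for NOR use weights $-1$ and threshold 0. For each disabled phase $r$, attach $k$ private $(Q,r)$-pulse trees by one-way edges of weight $-1$. This creates no cycle.

**Lemma 3.1** *For every power of two $Q\ge2$ and every $r$ there is a $(Q,r)$-pulse tree whose entire configuration has period $Q$.*

**Proof:** It suffices to obtain one value of $r$, since the net can be started from a later configuration. For $Q=2$ take one neuron with threshold 0 and a loop of weight $-1$.

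To pass from $Q$ to $2Q$, take two initially passive scheduled neurons $u,v$ of period $Q$. Let $u$ be the NOR of $v$, enabled only in phase 0. Let $v$ be the OR of $u$ and itself, disabled only in phase 0. Among the times $0,\ldots,2Q$, neuron $u$ is active only at time 1, and $v$ only at times $2,\ldots,Q$. The initial configuration returns at time $2Q$. Take $u$ as the root. □

A *rule* consists of a finite set $Z$ of states, a transition function and an output function $Z\to\{0,1\}$. A *cell tree* is a rooted tree whose vertices, called cells, carry states from $Z$.

In *round* $k$, which leads from time $k$ to time $k+1$, each cell computes its new state from its own state, the state of its parent, and the *set* of states occurring among its children. The root reads an external bit $a_k$ in place of a parent's state. The output $b_k$ is the output function of the root's new state. Cells can be given finitely many different roles by including a permanent label in their states.

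**Lemma 3.2** *Fix a rule, and any power of two $P$ that is large enough for this rule. Every cell tree with $N$ cells and height $h$ is simulated by a plain net whose graph is a tree of size $O(N)$ and height $h+O(1)$. Its root $\pi$, called the port, receives one edge from an external neuron $e$. With $a_k=e(kP)$, the following hold.*

*(i) $\pi(kP+1)=a_k$ and $\pi(kP+P-1)=b_k$. At all other times $\pi$ is passive.*

*(ii) The configuration at time $kP$ is a fixed encoding of the cell states at time $k$. For each state $z$ there is a neuron that is active at time $kP$ iff the root cell is in state $z$ at time $k$. This neuron is never active if the root cell is never in state $z$.*

**Proof:** We use scheduled neurons of period $P$. Each cell gets the following parts.

- A *bus*. This is an OR neuron, joined in both directions with the buses of the adjacent cells.
- An *inverter*. This is a NOR neuron, joined in both directions with the bus.
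- A constant number of one-bit *registers*. A register consists of two OR neurons, a *gate* and a *store*. The gate is joined in both directions with the bus and with the store. The store has a loop and holds the value of the register.

The port is joined in both directions with the bus of the root cell. The resulting graph is a tree.

By default the stores are enabled and all other neurons are disabled. Between instructions only stores can be active. A register is cleared by disabling its store for one step. Each instruction below is executed by enabling the listed neurons in consecutive steps and then waiting for one step.

| Instruction at cell $v$ | Neurons enabled in turn |
|---|---|
| $R:=R\vee R'$ | gate of $R'$, bus, gate of $R$ |
| $R:=R\vee\neg R'$ | gate of $R'$, bus, inverter, bus, gate of $R$ |
| $R_u:=R_u\vee R'_v$ for all children $u$ | gate of $R'_v$, bus of $v$, buses of the children, gates of the $R_u$ |
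| $R_v:=R_v\vee\bigvee_{\text{children }u}R'_u$ | gates of the $R'_u$, buses of the children, bus of $v$, gate of $R_v$ |

In each case the value travels along the list and enters the target store in the waiting step. The source store does not change, since its gate only repeats its value.

All cells can execute one of the first two instructions simultaneously, because all buses are passive at the moments when they read each other. Each of the last two instructions is executed in three turns, according to the depth of $v$ modulo 3. Then a bus that reads its parent has passive children, and a bus that reads its children has a passive parent.

The port has threshold 1, weight 1 from $e$ and weight 2 from the root bus. Pulse trees inhibit it by 0 in phase 0, by 1 in phase $P-2$, and by 3 in the other phases. So it copies $e$ in phase 0, when the bus is passive, and it copies the bus in phase $P-2$. After any other phase it is passive.

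Represent the state of a cell by $|Z|$ registers, exactly one of which holds 1. One round is simulated as follows.

1. Pass $a_k$ through the port and the root bus into a register of the root cell.
2. Send the state registers down and up into auxiliary registers. Every cell now knows its parent's state and the set of its children's states. The root recognizes itself by receiving no parent state.
3. Evaluate a fixed circuit of OR and NOT gates for the transition and output functions. Overwrite the state registers, and clear all auxiliary registers except the one holding the output.
4. Enable the gate of the root's output register in phase $P-4$ and the root bus in phase $P-3$. Clear the output registers in phase $P-1$.

The length of items 1–3 depends only on the rule, so they fit into the period when $P$ is large enough. This gives (i) and (ii).

The pulse trees of Lemma 3.1 have constant size for fixed $P$. The number of them needed is proportional to the sum of the in-degrees, which is $O(N)$. □

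The next lemma gains one exponential with each level of the tree. Counting by Chinese remaindering is folklore, and nested counters are familiar from Stockmeyer's work [7]. Here a counter must reach an *arbitrary* period and offset with just one new level, so that it can serve as a modulus on the next level.

**Lemma 3.3** *There is a rule such that, for all $Q\ge2$ and $r$, some cell tree of height at most $\ell(Q)$ with at most $\log^2Q$ cells is a clock of period $Q$ in the following sense. Its root ignores its parent and is in a special state "tick" exactly at the times $k\equiv r\pmod Q$, and its entire configuration has period $Q$.*

**Proof:** Every cell has the states *start* and *tick*, among others. A non-root cell whose parent is in one of these two states goes to *start*, overriding any other transition.

Call a cell tree an *$(a,b)$-timer* if it has the following property. Whenever its root is in *start* at time $k$, whatever the states of the other cells, the root afterwards ticks exactly at the times $k+a+jb$, $j\ge0$, until it is restarted. For $1\le a,b\le c_0$ we use a single cell that counts in its finite control.

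We show by induction on $M$ that for $3\le a,b\le M$ there is an $(a,b)$-timer of height at most $\ell(M)$ with at most $\log^2M$ cells. Let $M>c_0$ and $K=\lceil\log M\rceil$.

First, for every $1\le m\le M-2$ there is a group of at most $K$ smaller timers that, started together, first tick together after exactly $m$ rounds. For $m\le2$ take one $(m,1)$-timer. Otherwise take an $(a_q,q)$-timer for each $q=3,\ldots,K$, where $3\le a_q\le q+2$ and $a_q\equiv m\pmod q$. These tick together after $t$ rounds iff $t\ge3$ and $t\equiv m$ modulo $\mathrm{lcm}(3,\ldots,K)$. This modulus equals $\mathrm{lcm}(1,\ldots,K)\ge2^K>m$, so the first such $t$ is $m$.

Give a new root two groups of children: one labeled $A$, for $m=a-2$, and one labeled $B$, for $m=b-2$. Unless it is restarted, the root behaves as follows.

- From *start* it goes to *wait*$_A$, and from *tick* it goes to *wait*$_B$.
- It stays in *wait*$_A$ until all children labeled $A$ tick, and then goes to *tick*. The state *wait*$_B$ is treated likewise with the label $B$.

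These conditions can be read from the set of the children's states. If the root is in *start* at time $k$, the children start at time $k+1$, group $A$ first ticks together at time $k+a-1$, and the root ticks at time $k+a$. In the same way every tick is followed by the next one after $b$ rounds.

All parameters of the children are at most $K+2$. By (1) the height is at most $1+\ell(K+2)\le\ell(M)$. The number of cells is at most $1+2K\log^2(K+2)\le\log^2M$. This completes the induction.

Now take a $(Q,Q)$-timer whose root is never restarted. Cells in *start* or *tick* ignore their children. Hence, by induction on $s$, the state of a given cell of depth at most $s$, taken $s$ rounds after a tick of the root, depends only on $s$. The configuration is therefore eventually periodic with period $Q$. Choose the initial configuration from this periodic part, with the required phase. □

A *drum machine of length $D$* has a finite controller. In round $k$ the controller reads an external bit $a_k$ and a symbol $s_k$ from a finite alphabet. It outputs a bit $b_k$ and writes the symbol $s_{k+D}$. The word $s_0\ldots s_{D-1}$ is the *initial content*.

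**Lemma 3.4** *For every controller there is a rule with the following property. For each $N\ge2$ there is a $D$, with $N\le D=O(N)$, such that the drum machine of length $D$ with any initial content is realized by a cell tree with $O(N)$ cells and height $\log^*N+O(1)$.*

**Proof:** We may assume that $N$ is a power of two. Define $N=N_0>N_1>\cdots>N_h=1$ as follows. If $N_i>c_0$, then $N_{i+1}$ is the least power of two that is at least $\log^3N_i$. Otherwise $N_{i+1}=1$. By (1),
$$\ell(N_i)\le\ell(N)-i\qquad(0\le i<h). \tag{2}$$

Start with a tree in which each cell of depth $i<h$ has $N_i/N_{i+1}$ children, numbered from 0. Its root is the controller, and each of its $N$ leaves stores one symbol. Cells also have a *down* field and an *up* field, each holding a symbol or nothing.

The symbol $u_k$ written in round $k$ is in the down field of the root at time $k+1$. In round $k+i+1$, child number $j$ of a cell of depth $i$ copies the down field of its parent if
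$$\big\lfloor (k\bmod N_i)/N_{i+1}\big\rfloor=j .$$
Otherwise it empties its own down field. The rounds in which it copies form an interval modulo $N_i$. We therefore give this cell two clocks of period $N_i$ as additional children. One sets a flag in the cell, and the other clears it.

Thus $u_k$ reaches exactly one leaf, at time $k+h+1$, and the leaves correspond bijectively to the residues $k\bmod N$. In the next round that leaf stores $u_k$ and puts its old symbol $u_{k-N}$ into its up field. The other leaves empty their up fields.

Each inner cell copies the unique nonempty up field among its children, and empties its up field if there is none. The controller reads $u_{k-N}$ in round $k+2h+1$. So we have a drum machine of length $D=N+2h+1$. At time $k$ all fields, flags, clocks and stored symbols are determined by $k\bmod N$ and by the $D$ symbols in transit. Hence any initial content can be prescribed.

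A clock of period $N_i$ has its root at depth $i+2$. By (2) the total height is at most $\ell(N)+2$.

The cells of depth $i+1$, together with their clocks, number at most $3(N/N_{i+1})\log^2N_i$. For $i=h-1$ this is $O(N)$, since $N_{h-1}\le c_0$. For $i<h-1$ it is at most $3N/\log N_i$. These terms sum to $O(N)$, because $\log N_{i+1}\le\frac12\log N_i$. □

**Proof of Theorem 3.1:** The second condition implies the first, because POLY-NA = PSPACE/*poly* [9, Theorem 3.1].

Conversely, let $\mathcal A$ accept $L$ in space $p(n)$ with advice $f(n)$ of length at most $d(n)$. Put $q=n+p(n)+d(n)$. We use two fixed controllers, the *loader* and the *processor*, which are described below. Neither depends on $\mathcal A$, $n$ or $P$. So we can fix an absolute constant $P$ for which Lemma 3.2 applies to the rules of both.

A drum machine reads only one bit in $P$ steps. We therefore let $P$ loaders share the input and replay it later, one after another.

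*The loaders.* The alphabet is $\{?,0,1,\#\}$. On reading $?$ the loader writes its external bit. On reading a bit it outputs this bit and writes $\#$. On reading $\#$ it writes $\#$. All its other outputs are 0.

By Lemma 3.4 choose lengths $D_1,\ldots,D_P=O(n)$ with $D_1\ge n+2$ and $D_{j+1}\ge D_j+n+2$. Loader $j$ has length $D_j$, and its initial content is $?^{\,n+2}$ followed by symbols $\#$. For $0\le k\le n+1$ it thus outputs in round $k+D_j$ the bit it read in round $k$.

Convert loader $j$ into a net with port $\pi_j$, and regard it as started at time $-j$. That is, its initial configuration is the one reached after $j$ steps with a passive external neuron.

*The hub.* All loaders have the same external neuron $H$. It has an auxiliary leaf $\mu$. Both are initially passive, and
$$\mu(t+1)=H(t),\qquad H(t+1)=1\iff\iota(t)+\sum_{j=1}^P\pi_j(t)-\mu(t)\ge1 .$$
By Lemma 3.2(i), at each time $t$ exactly one port is in the phase in which it repeats $H(t-1)$. This echo is cancelled by $\mu(t)$. Hence $H(t+1)$ is the OR of $\iota(t)$ and of the output bits shown by the ports at time $t$.

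No output 1 reaches $H$ before time $D_1P$, and by then the input has ended and all recording is over. In particular, $H(i+1)=x_i$ for $1\le i\le n$.

Write $i+1=kP-j$ with $1\le j\le P$. Then $k\le n+1$, so loader $j$ records $x_i$ in its round $k$ and outputs it in its round $K=k+D_j$. The bit reappears on $H$ at time $(K+1)P-j$, which lies in the interval $[KP,(K+1)P)$. By the choice of the $D_j$, different pairs $(k,j)$ give different $K$. So no other bit is replayed in this interval.

*The latch.* Take a $(P,0)$-pulse tree with root $\gamma$, and an initially passive neuron $\lambda$ with
$$\lambda(t+1)=1\iff2H(t)+\lambda(t)-\gamma(t)\ge1 .$$
Then $\lambda((K+1)P)$ is the OR of the values of $H$ in $[KP,(K+1)P)$. Let $\lambda$ be the external neuron of the processor, which is started at time 0. Its external bits satisfy
$$x_i=a_{k+D_j+1},\qquad\text{where } i+1=kP-j,\quad 1\le j\le P. \tag{3}$$
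Thus the first $R=D_P+n+3$ external bits contain the whole input.

*The processor.* Let $\mathcal U$ be a fixed single-tape Turing machine that works as follows. Its tape initially holds $a_0\ldots a_{R-1}$, followed by $n,P,D_1,\ldots,D_P$ in binary, a description of $\mathcal A$, and $f(n)$. Its head starts just after $a_{R-1}$. It recovers $x_1\ldots x_n$ by (3) and then simulates $\mathcal A$, staying within the first $O(q)$ squares. Choose a drum length $D=O(q)$ exceeding this space.

Write configurations of $\mathcal U$ as words of length $D$, with the state attached to the scanned symbol. The next content of a square is a fixed function $g$ of the square and its two neighbors. Extend $g$ to a wall symbol $\#$ that never changes.

The initial content of the drum is the initial configuration of $\mathcal U$, with $?$ in the first $R$ places. The controller treats a $?$ read in round $k$ as the bit $a_k$. It remembers the last two symbols read and writes
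$$s_{k+D}=g(s_{k-2},s_{k-1},s_k),\qquad s_{-2}=s_{-1}=\#.$$
Equivalently, $s_{i+D+1}=g(s_{i-1},s_i,s_{i+1})$ for $i\ge-1$. So the controller reads the successive configurations of $\mathcal U$, separated by walls.

When it reads the accepting state of $\mathcal U$, the controller enters a fixed state $z$, stays there, and writes $\#$ forever. The neuron that Lemma 3.2(ii) provides for $z$ is our output neuron. The neuromaton accepts $x_1\ldots x_n$ iff $\mathcal A$ does.

*The graph.* The neighbors of $H$ are $\iota,\mu,\lambda,\pi_1,\ldots,\pi_P$. The other neighbors of $\lambda$ are $\gamma$ and the port of the processor. The terminal neuron is not needed and stays isolated. Hence the graph has no cycle, and the net is plain.

By Lemmas 3.2 and 3.4 the size is $O(q)$. For large $n$ all drum lengths are at most $2^n$, so the height is at most $\log^*n+c$ with an absolute constant $c$. □

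Next we show that the height cannot be lowered. Merging equal subtrees is a standard technique for bounded treedepth (cf. [3]), and a bound on the period in terms of treedepth appears in [2]. What we need in addition is that threshold neurons gain only one exponential per level.

**Theorem 3.2** *Consider an $(h,k)$-shallow neuromaton of any size and with arbitrary real weights. Its language is accepted by a deterministic finite automaton with $m$ states, where*
$$\log^*m\le h+2+\log^*\!\big(8(2k+1)^2\big).$$
*The number of its reachable configurations obeys the same bound. For a tree neuromaton of height $h$ the bound is $\log^*m\le h+6$.*

**Proof:** Fix $X$ and the forest from Definition 2.2. The *level* of a forest neuron is $h$ minus its depth.

We define sets $A_j$ of *addresses* and $T_j$ of *types*. Let $A_0$ contain only the empty sequence. A member of $T_j$ is a pair consisting of a bit and a threshold function whose variables are indexed by the disjoint union of $X$, $\{1,\ldots,k\}$ and $A_j$. Let $A_{j+1}$ contain the empty sequence and all sequences formed by a member of $T_j$ followed by a member of $A_j$.

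Proceeding from the leaves, we give each neuron $v$ of level $j$ a type in $T_j$. The address of a descendant $u$ relative to $v$ is the sequence of types on the path from $v$ to $u$, omitting $v$. In particular, $v$ itself has the empty address.

Take the threshold inequality of $v$ and rename its variables. Neurons of $X$ keep their names, the $i$-th ancestor is named $i$, and $v$ and its descendants are named by their relative addresses. Add up the weights of variables with the same name, and give weight 0 to unused names. The type of $v$ consists of its initial state and the resulting Boolean function.

The *full address* of $v$ is the sequence of types from its root to $v$, both included. It belongs to $A_{h+1}$. We claim that on every input and at every time, neurons with the same full address have the same state.

At time 0 this holds by the definition of types. Suppose it holds at time $t$. Assign to each full address the common state of its neurons, or 0 if it has none. Let $v$ have full address $\alpha$. Then $v(t+1)$ is the function in the type of $v$, evaluated on

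- the states of the neurons in $X$,
- the values assigned to the prefixes of $\alpha$ that belong to its $k$ nearest ancestors, and
- the values assigned to the extensions of $\alpha$ by the members of $A_j$.

Variables for missing ancestors are set to 0. Nothing here depends on $v$ except through $\alpha$, which proves the claim.

Put $B_j=|A_j|+2k$. By the claim, fewer than $2^{B_{h+1}}$ configurations are reachable. After reading $t\ge1$ letters, a finite automaton can remember the states at time $t$ of all neurons other than $\tau$. These determine the next such record if another letter follows, and they determine acceptance if none does. Including an initial state, $m\le2^{B_{h+1}}$ states suffice.

We have $|T_j|\le2^{B_j^2+1}$, and so
$$B_{j+1}\le2^{B_j^2+1}B_j\le2^{2B_j^2}.$$
The numbers $C_j=8B_j^2$ therefore satisfy $C_{j+1}\le2^{C_j}$ and $C_0=8(2k+1)^2$. Since $m\le2^{C_{h+1}}$, the bound follows. For $k=2$ we have $\log^*C_0=\log^*200=4$. □

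**Corollary 3.1** *Suppose a neuromaton accepts, among the words of length $n$, exactly those with at least $n/2$ ones. Then its treedepth is at least $\log^*n-\log^*\log^*n-O(1)$. If it is a tree neuromaton, its height is at least $\log^*n-7$.*

**Proof:** Two prefixes of length $\lfloor n/2\rfloor$ with $i<i'$ ones are separated by a suffix of length $\lceil n/2\rceil$ with $\lceil n/2\rceil-i'$ ones. Hence $m>n/2$ in Theorem 3.2, and $\log^*m\ge\log^*n-1$. For trees this gives $h\ge\log^*n-7$. For treedepth $d$ it gives $d+\log^*d+O(1)\ge\log^*n$. □

For a single neuromaton working on words of all lengths, Theorem 3.2 is tight for every regular language, once a few neurons may be connected freely.

**Theorem 3.3** *Let $L\subseteq\{0,1\}^+$ be regular, with a minimal deterministic automaton of $m\ge2$ states. Then $L$ is accepted by a neuromaton of size $m^{O(1)}$ whose graph becomes a forest of height $\log^*m+O(1)$ when five neurons are deleted. For any neuromaton accepting $L$, a forest obtained by deleting five neurons has height at least $\log^*m-O(1)$.*

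**Proof:** The lower bound is Theorem 3.2 with $k=7$.

For the upper bound, the five neurons are $\iota$, $\tau$, the output neuron $o$, a neuron $\rho$ that is active exactly at the times $t\ge1$, and a neuron $\beta$. We regard them as passive at negative times. A letter is present at time $t$ iff $\rho(t)=1$ and $\tau(t-1)=0$.

Apply Lemma 3.2, without the external edge, to the clocks of Lemma 3.3, with output 1 on a tick. For all sufficiently large powers of two $Q$ and all $r$, this gives $(Q,r)$-pulse trees of size $O(\log^2Q)$ and height $\log^*Q+O(1)$.

With these we can delay any of $\iota,\tau,\rho,\beta$ by $W\ge4$ steps. Choose such a $Q$ with $W\le Q=O(W)$. For each residue $r$ take a chain of three initially passive scheduled OR neurons of period $Q$.

- The first reads the source and is enabled only in phase $r$.
- The second reads the first and itself, and is disabled only in phase $r$.
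- The third reads the second and is enabled only in phase $r+W-2$.

The value of the source at a time $t\equiv r$ is held by the second neuron at the times $t+2,\ldots,t+Q$, and it appears on the third at time $t+W-1$. An initially passive root computing the OR of all third neurons shows it at time $t+W$. Apart from the source, this is a tree of size $W^{O(1)}$ and height $\log^*W+O(1)$.

Encode the states of the automaton by $s=\lceil\log m\rceil$ bits, the initial state by zeros. Let $q(t)$ be its state after the letters present at times up to $t$. Fix a sufficiently large power of two $B$ with $s+6\le B=O(s)$. We require:

- $\beta(kB+i)$ is bit $i$ of $q((k-1)B)$ for $0\le i<s$, and is 0 for $s\le i<B$;
- $o(t)=1$ iff $t=kB$ for some $k$ such that $\tau((k-1)B)=1$ and $q((k-1)B)$ is accepting.

A neuromaton with these properties accepts $L$.

The state $q((k-1)B)$ is determined by $q((k-2)B)$ and by the values of $\iota,\tau,\rho$ at the times $(k-2)B,\ldots,(k-1)B$. The state $q((k-2)B)$ is shown by $\beta$ during the $s$ steps starting at $(k-1)B$. So the required $\beta(t)$ and $o(t)$ are Boolean functions of $t\bmod B$ and of the values of $\iota,\tau,\rho,\beta$ at the times $t-3B,\ldots,t-6$.

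Write these functions in disjunctive normal form. Each term becomes an initially passive neuron with private delay trees and a private pulse tree of period $B$. The neurons $\beta$ and $o$ are initially passive and compute the ORs of their terms. These two layers take two steps, so all delays needed are at least 4. Both required values are 0 for $t\le1$, and the requirements follow by induction on $t$. The size is $2^{O(B)}=m^{O(1)}$, and deleting the five neurons leaves a forest of height $\log^*m+O(1)$. □

Finally we return to the *reachability problem* of [1, 2]. It asks whether a net without inputs, started in one given configuration, ever reaches another.

**Corollary 3.2** *There is a constant $c$ with the following property. For threshold nets with $N$ neurons and integer weights whose graph is a tree, reachability is PSPACE-complete for height at most $\log^*N+c$, even for plain nets. It is decidable in polynomial time for height at most $\log^*N-7$.*

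**Proof:** For height at most $\log^*N-7$, add isolated neurons $\iota,\tau$ and apply Theorem 3.2. Fewer than $N$ configurations are reachable, so it suffices to simulate $N$ steps. Membership in PSPACE for any height also follows by simulation.

For hardness, take a single-tape machine for a PSPACE-complete language. Build only the processor from the proof of Theorem 3.1, for this machine and without the external edge. Write the instance into the initial content. The constructions of Lemmas 3.2–3.4 take polynomial time, and they give a tree of height $\log^*N+O(1)$.

If the machine accepts, the controller stays in state $z$ and the drum fills with symbols $\#$. From then on the cell states depend only on the time modulo the number of storage leaves. Take as the target the encoding of these states for residue 0. It is computable in polynomial time, and it is reached iff the machine accepts. □

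This lowers the treewidth in the reachability result of [2] from 2 to 1, with threshold functions only, at the price of unbounded in-degree.

## 4 Conclusions

The power that Wiedermann established for families of neuromata needs neither long paths nor cycles in the underlying graph. Trees of height $\log^*n+O(1)$ attain it with asymptotically the same number of neurons. With a constant number of levels fewer, no number of neurons and no choice of weights can decide majority. Both facts have one cause: a level of threshold neurons can add one exponential to the number of available behaviors, and no more.

We leave three questions open. The first is whether the freely connected neurons in Theorem 3.3 can be avoided, that is, whether one tree neuromaton can accept any given regular language on all lengths. The second is whether the term $\log^*\log^*n$ in Corollary 3.1 reflects a real advantage of general graphs over trees. The third concerns the opposite extreme among trees: is reachability PSPACE-complete for a path of single threshold neurons?

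## Bibliography

[1] Barrett, C. L. — Hunt, H. B. III — Marathe, M. V. — Ravi, S. S. — Rosenkrantz, D. J. — Stearns, R. E.: Complexity of reachability problems for finite discrete dynamical systems. *Journal of Computer and System Sciences*, Vol. 72, 2006, pp. 1317–1345

[2] Eiben, E. — Ganian, R. — Hamm, T. — Korchemna, V.: A Structural Complexity Analysis of Synchronous Dynamical Systems. *Proc. AAAI 2023*; arXiv:2312.08385

[3] Gajarský, J. — Hliněný, P.: Kernelizing MSO Properties of Trees of Fixed Height, and Some Consequences. *Logical Methods in Computer Science*, Vol. 11, No. 1, 2015

[4] Karp, R. M. — Lipton, R. J.: Some connections between nonuniform and uniform complexity classes. *Proc. 12th ACM Symposium on Theory of Computing*, 1980, pp. 302–309 (the source of the advice classes)

[5] Muroga, S.: *Threshold Logic and Its Applications*. Wiley, 1971

[6] Nair, M.: On Chebyshev-type inequalities for primes. *American Mathematical Monthly*, Vol. 89, 1982, pp. 126–129

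[7] Stockmeyer, L. J.: *The Complexity of Decision Problems in Automata Theory and Logic*. Ph.D. thesis, MIT, 1974

[8] Šíma, J. — Wiedermann, J.: Theory of Neuromata. *Journal of the ACM*, Vol. 45, No. 1, 1998, pp. 155–178

[9] Wiedermann, J.: On the Super-Turing Computational Power of Non-Uniform Families of Neuromata. Technical report No. 849, Institute of Computer Science, Academy of Sciences of the Czech Republic, 2001
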